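\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\floatname{algorithm}{Procedure}
\newcommand{\MMS}{{\tt MMS}}
\newcommand{\APS}{{\tt APS}}

\begin{document}

\title{Anyprice Shares in Hereditary Set Systems:\\ A $3/7$ Guarantee for Equally Entitled Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the division of indivisible items among $n$ equally entitled agents whose valuations are additive on the feasible sets of a common hereditary set system. Li and Vetta showed that every agent can receive $4/11$ of its maximin share. Hummel raised this fraction to $n/(2n-1)$, and to $2/5$ for polynomial time algorithms. We strengthen the benchmark to the anyprice share, which is never smaller than the maximin share and can be twice as large. We prove that a single allocation gives every agent both $3n/(7n-3)>3/7$ of its anyprice share and $n/(2n-1)$ of its maximin share. The constant $3/7$ is tight for our procedure, and no anyprice guarantee above $1/2$ is possible for $n\ge 3$. Given valuation oracles, an allocation with the $3/7$ anyprice guarantee can be found in polynomial time.
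\end{abstract}

\section{Introduction}
Suppose that $n$ agents have equal claims to $m$ indivisible items. What can each of them be promised? Proportionality and envy-freeness are out of reach even when there is only one item. One therefore assigns each agent a \emph{share}, which depends only on its own valuation, and seeks an allocation that gives everyone a large fraction of that share.

Two shares have received particular attention. The \emph{maximin share} of Budish~\cite{Bud11} is the value an agent can secure by splitting the items into $n$ parts and taking the worst one. The \emph{anyprice share} of Babaioff, Ezra and Feige~\cite{BEF21} is the value it can afford with a budget of $1/n$ when an adversary chooses item prices that sum to one. Some part of any partition is affordable, so the anyprice share is at least the maximin share. Hence an anyprice guarantee implies a maximin guarantee with the same ratio.

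Exact maximin shares cannot always be provided, even for additive valuations~\cite{KPW18}, so the focus is on approximations. For fractionally subadditive (XOS) valuations, Ghodsi et al.~\cite{GHS18} obtained $1/5$ of the maximin share, and Li and Sun~\cite{LS26} recently obtained $5/16$. For the anyprice share, Feige and Grinberg obtained $4/17$~\cite{FG25}, and $11/40$ when $n$ is large~\cite{FG26}; see also~\cite{PM26}. For XOS valuations with binary marginal values, the optimal anyprice ratio is $1/2$~\cite{CLLZ26,KKM24}.

Li and Vetta~\cite{LV} introduced the subclass of XOS valuations in which agents have additive values on the feasible sets of a common hereditary set system. It covers matroid constraints, a common knapsack constraint, and conflict graphs. Their main theorem gives every agent $4/11$ of its maximin share (an earlier version states $11/30$). Hummel~\cite{Hum25} improved this to $n/(2n-1)$, gave a polynomial time algorithm with ratio $2/5$, and showed that no ratio above $2/3$ is possible. All of these results concern the maximin share.

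\subsection{Our Results.}
We strengthen the theorem of Li and Vetta in both its benchmark and its constant, with no additional assumption on the set system or the values. Our main result, proved in Section~\ref{sec:lower}, is that some allocation gives every agent $i$ a value of at least
\[
\max\left\{\frac{3n}{7n-3}\cdot\APS(i),\ \frac{n}{2n-1}\cdot\MMS(i)\right\},
\]
where $\APS(i)$ and $\MMS(i)$ are its anyprice and maximin shares. The second term is Hummel's guarantee. The first term is new, and it is the larger one whenever $\APS(i)>\frac76\MMS(i)$. We do not improve the worst-case existence ratio for the maximin share alone. We know of no earlier anyprice guarantee that exploits a general common set system.

Section~\ref{sec:model} describes the model and the allocation procedure. Section~\ref{sec:upper} shows that the procedure can fail at every constant above $3/7$. It also recalls the upper bound of $1/2$, which our theorem matches for three agents. In Section~\ref{sec:fast} we obtain $\frac37\APS(i)$ for every agent in polynomial time, using valuation oracles. This improves Hummel's algorithmic guarantee of $\frac25\MMS(i)$ in both the constant and the share.

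The outer procedure is the lone divider method, in the form given by Aigner-Horev and Segal-Halevi~\cite{AS22} and applied to hereditary set systems by Hummel. Our contribution is a rounding result, Lemma~\ref{lem:packing}, which lets the divider turn a damaged fractional packing into enough disjoint bundles.

\section{The Hereditary Anyprice Share Problem}\label{sec:model}
We first define the problem and the procedure. We then give a short analysis with ratio $2/5$, which the next section refines.

\subsection{The Fair-Division Model.}
Let $I$ be the set of $n$ agents and $J$ the set of $m$ items. A nonempty family $\mathcal F$ of subsets of $J$, the \emph{independent sets}, is closed under taking subsets. Agent $i$ has a value $v_{i,j}\ge0$ for each item $j$, and
\[
v_i(S)=\max_{T\subseteq S,\ T\in\mathcal F}\ \sum_{j\in T}v_{i,j}.
\]
An allocation gives the agents pairwise disjoint sets. Valuations are monotone, so leftover items may be handed out arbitrarily.

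A \emph{fractional packing} is a finite family of independent sets $P$, with repetitions allowed, together with weights $x_P>0$ such that
\begin{equation}\label{eq:load}
\sum_{P\ni j}x_P\le1\qquad\text{for every item }j.
\end{equation}
Its \emph{size} is $\sum_Px_P$. The anyprice share $\APS(i)$ is the maximum of $\min_Pv_i(P)$ over fractional packings of size $n$. This is the dual form of the price definition~\cite{BEF21}, with the weights scaled by $n$ and each set replaced by its best independent subset. Requiring all weights to equal one gives the maximin share $\MMS(i)$.

\subsection{A Fair-Division Algorithm.}
Each agent $i$ has a \emph{target} $t_i$ and \emph{accepts} a set $S$ if $v_i(S)\ge t_i$. In each round, one agent offers as many sets as there are agents left. Some of these sets are then allocated, in such a way that no remaining agent accepts an allocated set.

\begin{algorithm}[h]
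\caption{Lone Divider}\label{alg:lone}
\begin{algorithmic}
\STATE Give the empty set to each agent with target $0$, and remove these agents.
\WHILE{$k\ge1$ agents remain}
\STATE Choose any remaining agent as the divider.
\STATE The divider offers $k$ disjoint independent sets of remaining items, all of which it accepts. If it cannot, it \emph{fails} and the procedure stops.
\STATE Match a nonempty set of agents to offered sets they accept, so that no unmatched agent accepts a matched set.
\STATE Allocate the matched sets, and remove the matched agents and their items.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Call a target $t>0$ \emph{safe} for agent $i$ if the following holds for every $0\le s<n$. After any $s$ independent sets, each worth less than $t$ to $i$, are deleted, the other items contain $n-s$ disjoint independent sets each worth at least $t$ to $i$. The target $0$ is also called safe.

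\begin{lemma}[\cite{AS22,Hum25}]\label{lem:lone}
The matching in Procedure~\ref{alg:lone} exists and can be found in polynomial time. If all targets are safe, then every agent receives an independent set that it accepts.
\end{lemma}
\begin{proof}
Take a maximum matching between the remaining agents and the offered sets they accept. If it is perfect, use it. Otherwise, consider the agents reachable by alternating paths from an unmatched set. They include the divider, and all of them are matched because there is no augmenting path. Any agent who accepts one of their matched sets is also reachable. So the matching edges at the reachable agents have the required property.

Consequently, when $s$ agents have been served, the allocated items form $s$ independent sets, none of which the divider accepts. A divider with a safe target therefore does not fail. \qed
\end{proof}

\begin{lemma}[\cite{Hum25}]\label{lem:mms}
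The target $\frac{n}{2n-1}\MMS(i)$ is safe for agent $i$.
\end{lemma}
\begin{proof}
Assume the share is positive and scale it to $2n-1$, so that the target is $n$. Take $n$ disjoint independent sets of value at least $2n-1$. Such a set falls below the target only if it loses more than $n-1$. The deleted items are worth at most $sn\le(s+1)(n-1)$ in total. Thus at most $s$ of the sets fall below the target. \qed
\end{proof}

\subsection{A Simple Analysis.}
Safety involves only one agent. Fix that agent, scale its target to $1$, and write $v_j$ for its item values. For independent $S$, write $v(S)=\sum_{j\in S}v_j$. We ignore items of value zero and items that lie in no independent set.

A \emph{bundle} will mean an independent set of value at least $1$. It is \emph{minimal} if no proper subset is a bundle. A minimal bundle $B$ satisfies
\begin{equation}\label{eq:minimal}
v(B)<1+v_j\qquad\text{for every }j\in B.
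\end{equation}
Let $Z$ be a union of $s$ independent sets, each of value less than $1$. Deleting $Z$ from every set of a fractional packing gives a fractional packing of the other items. By~(\ref{eq:load}), every nondecreasing $1$-Lipschitz function $\phi$ satisfies
\begin{equation}\label{eq:loss}
\sum_Px_P\,\phi(v(P\setminus Z))\ \ge\ \sum_Px_P\,\phi(v(P))-\sum_{j\in Z}v_j\ \ge\ \sum_Px_P\,\phi(v(P))-s.
\end{equation}
So we want a function $\phi$ such that every fractional packing yields at least $\sum_Px_P\phi(v(P))$ disjoint bundles. The first construction, which is modelled on Hummel's polynomial time divider, takes bundles greedily and finishes with a matching.

\begin{theorem}\label{thm:simple}
The target $\frac25\APS(i)$ is safe for agent $i$.
\end{theorem}
\begin{proof}
Assume the share is positive, and let $\phi(u)=\min\{1,\frac23(u-1)\}$. Initially there is a fractional packing of size $n$ whose sets have value at least $5/2$. By~(\ref{eq:loss}), after the deletions there is one with $\sum_Px_P\phi(v(P))\ge n-s$.

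Take each item of value at least $1$ as a bundle and give it price $1$. Then greedily take bundles of value at most $3/2$, giving each of their items $j$ the price $\frac23v_j$. All other items have price zero. Let $p(P)$ be the total price of $P$. Each bundle taken has price at most $1$, so there are at least $\sum_Px_Pp(P)$ of them.

By~(\ref{eq:minimal}), every surviving minimal bundle is a pair of items each worth more than $1/2$. Put $c(P)=0$, $2/3$ or $1$ according as $P$ has at most one, exactly two, or at least three surviving items of this kind. In the first two cases the surviving value of $P$ is below $1$ and $2$, respectively. Hence $p(P)+c(P)\ge\phi(v(P))$.

In the second case, put weight $x_P$ on the pair. In the third, choose three such items and put weight $x_P/2$ on each pair of them. This is a fractional matching of size $\frac32\sum_Px_Pc(P)$. Every graph has a matching of at least $2/3$ the size of any fractional matching, by half-integrality~\cite{Sch03}. So we obtain $\sum_Px_Pc(P)$ further bundles, and at least $n-s$ in all. \qed
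\end{proof}

\section{An Improved Lower Bound}\label{sec:lower}
A more careful divider gives our main theorem.

\begin{theorem}\label{thm:main}
For any $n$ equally entitled agents with a common hereditary set system, Procedure~\ref{alg:lone} with the targets
\[
t_i=\max\left\{\frac{3n}{7n-3}\cdot\APS(i),\ \frac{n}{2n-1}\cdot\MMS(i)\right\}
\]
gives every agent $i$ an independent set of value at least $t_i$.
\end{theorem}

The proof rests on the following rounding lemma. Define
\[
\psi(u)=\min\left\{1,\ u-\tfrac43\right\}.
\]

\begin{lemma}\label{lem:packing}
For every fractional packing, there are at least $\sum_Px_P\,\psi(v(P))$ pairwise disjoint bundles.
\end{lemma}

Here is the idea. A set of value $7/3$ must now count fully, so greedy removals must be priced at $3/4$ per unit of value. The greedy step can then afford only bundles of value at most $4/3$. This creates two difficulties.

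First, consider a set with item values close to $1$, $1$ and $1/3$. If its last item is removed greedily, the set collects a price of about $1/4$. The surviving pair may count for only $2/3$, because such pairs can form triangles. The total falls short of $1$. We repair this by computing a weighted matching before the greedy step. Its dual solution raises the prices of the items that these sets depend on.

Second, the greedy step now leaves triples as well as pairs, so a matching no longer finishes the job. We use local exchanges instead, as in set packing~\cite{HS89}, and compare the outcome directly with the fractional packing.

The construction has four stages. None of them needs to know the fractional packing.

\subsection{Pricing the First Three Stages.}\label{sec:prices}
Call an item \emph{small} if its value is at most $1/3$, \emph{medium} if its value lies in $(1/3,2/3]$, and \emph{large} if its value lies in $(2/3,1)$. Let
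\[
f(u)=\max\left\{\frac{3u}{4},\ \frac{u}{1+u}\right\}.
\]
Note that $f(u)<1/3$ exactly when $u<4/9$. Each of the first three stages removes bundles and assigns prices $p(j)$ to their items. All other items have price zero.

\medskip\noindent\textbf{Stage 1.} Remove each item of value at least $1$ as a bundle. Its price is $1$.

\medskip\noindent\textbf{Stage 2.} Form a bipartite graph with the large items on one side and the items of value below $4/9$ on the other. Join $a$ to $j$ if $\{a,j\}$ is a bundle, and give this edge the weight $\frac13-f(v_j)$. Remove the edges of a maximum weight matching as bundles.

By Egerv\'ary's duality theorem~\cite{Sch03}, there are numbers $z\ge0$ on the vertices with the following properties: $z_a+z_j$ is at least the weight of each edge $aj$, equality holds on the matching, and $z$ vanishes on unmatched vertices. Put $\pi(a)=\frac23+z_a$ on the large side and $\pi(j)=f(v_j)+z_j$ on the other. Then
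\begin{equation}\label{eq:dual}
\pi(a)+\pi(j)\ge1\quad\text{on every edge, with equality on the matching.}
\end{equation}
Each matched item is given the price $p=\pi$.

\medskip\noindent\textbf{Stage 3.} While the remaining items contain a minimal bundle $B$ with $v(B)\le4/3$, remove it and set $p(j)=v_j/v(B)$ for $j\in B$.

\medskip
Every bundle removed so far has total price $1$. By~(\ref{eq:load}), the number of these bundles is at least $\sum_Px_Pp(P)$.

\begin{lemma}\label{lem:prices}
The prices have the following properties.
\begin{enumerate}
\item[(a)] Each item $j$ removed in Stage 2 or 3, other than a large item matched in Stage 2, has $p(j)\ge f(v_j)$.
\item[(b)] Let $a$ be a large item, and let $j\ne a$ be an item removed in Stages 1--3. If $\{a,j\}$ is a bundle, then $\pi(a)+p(j)\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Stage 2, part (a) holds because $z\ge0$. In Stage 3, it follows from $v(B)\le4/3$ and~(\ref{eq:minimal}).

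For (b), if $v_j\ge4/9$ then $p(j)\ge1/3$, while $\pi(a)\ge2/3$. Otherwise $aj$ is an edge of the bipartite graph. If $j$ is matched then $p(j)=\pi(j)$, and if not then $p(j)\ge f(v_j)=\pi(j)$. Now apply~(\ref{eq:dual}). \qed
\end{proof}

Next we describe what survives Stage 3. A surviving minimal bundle is worth more than $4/3$, so by~(\ref{eq:minimal}) it has no small item. An independent pair of surviving medium items is worth less than $1$, since otherwise Stage 3 could still remove it. Thus the surviving minimal bundles are exactly the independent sets of surviving items with one of three shapes:
\begin{itemize}
\item a \emph{large pair}, consisting of two large items;
\item a \emph{mixed pair}, consisting of one large and one medium item;
\item a \emph{triple}, consisting of three medium items.
\end{itemize}

For a set $P$ of the fractional packing, let $P^*$ be its set of surviving items. Call $P$ \emph{live} if $v(P^*)\ge1$. Say that $P$ has \emph{type} $(\ell,k)$ if $P^*$ contains $\ell$ large and $k$ medium items. The \emph{credit} $c(P)$ is zero if $P$ is not live, and is otherwise given by this table.
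\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c||c|c|c|c|c|c|}\hline
\text{Type}&(0,3)&(0,4)&(1,1)&(1,2)&(2,0)&\text{any other live type}\\\hline
\text{Credit}&3/8&3/4&1/2&3/4&2/3&1\\\hline
\end{array}
\]

\begin{lemma}\label{lem:cover}
Every set $P$ of the fractional packing satisfies $p(P)+c(P)\ge\psi(v(P))$.
\end{lemma}
\begin{proof}
We first check that
\begin{equation}\label{eq:credit}
c(P)\ge\min\left\{1,\ \tfrac34\,(v(P^*)-1)\right\}\qquad\text{unless $P$ has type }(2,0).
\end{equation}
This is clear if $P$ is not live or has credit $1$. In each of the four other cases, we delete items from $P^*$ so that none of the three shapes remains. What is left is then worth less than $1$.
\begin{itemize}
\item In type $(0,3)$, delete the least valuable medium item, worth less than $1/2$.
\item In type $(0,4)$, delete two medium items, together worth less than $1$.
\item In type $(1,1)$, delete the medium item, worth at most $2/3$.
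\item In type $(1,2)$, delete the large item, worth less than $1$.
\end{itemize}
This proves~(\ref{eq:credit}). In type $(2,0)$, the same reasoning gives $v(P^*)<1+v_a$ for either large item $a\in P^*$.

If $P$ contains an item from Stage 1 then $p(P)\ge1$, so assume it does not.

Suppose first that $P$ contains no large item matched in Stage 2 and is not of type $(2,0)$. Lemma~\ref{lem:prices}(a) gives $p(P)\ge\frac34(v(P)-v(P^*))$. With~(\ref{eq:credit}), we obtain
\[
p(P)+c(P)\ \ge\ \min\left\{1,\ \tfrac34(v(P)-1)\right\}\ \ge\ \psi(v(P)).
\]
The last step holds because $\frac34(u-1)\ge u-\frac43$ for $u\le\frac73$, and both minima equal $1$ for $u\ge\frac73$.

In the remaining cases we select a large item $a\in P$. If $P$ contains a large item matched in Stage 2, let $a$ be such an item. If $P$ is also live, then $p(P)+c(P)\ge\frac23+\frac38>1$, so we may assume that $v(P^*)<1$. If $P$ contains no such item, then it has type $(2,0)$, and we let $a$ be a large item of $P^*$. This item is unmatched, so $c(P)=\frac23=\pi(a)$.

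Put $D=P\setminus(P^*\cup\{a\})$ and $\delta=1-v_a\in(0,\frac13)$. For either choice of $a$,
\[
p(P)+c(P)\ge\pi(a)+p(D)\qquad\text{and}\qquad v(D)>v(P)-1-v_a=v(P)-2+\delta.
\]
If some $j\in D$ has $v_j\ge\delta$, then $\{a,j\}$ is a bundle and Lemma~\ref{lem:prices}(b) finishes the proof. We are also done if $v(P)\le2$, since then $\psi(v(P))\le\frac23\le\pi(a)$.

Otherwise, let $u=\min\{v(P)-2,\frac13\}$, so that $\psi(v(P))=\frac23+u$. Every item of $D$ is worth less than $\delta$, so Lemma~\ref{lem:prices}(a) gives
\[
p(D)\ \ge\ \frac{v(D)}{1+\delta}\ \ge\ \frac{u+\delta}{1+\delta}\ \ge\ u.
\]
Since $\pi(a)\ge\frac23$, the lemma follows. \qed
\end{proof}

\subsection{Packing the Pairs and Triples.}\label{sec:local}
The last stage turns the credits into bundles.

\medskip\noindent\textbf{Stage 4.} Start with the empty family $\mathcal Q$ of disjoint surviving minimal bundles. An \emph{exchange} discards at most two members of $\mathcal Q$ and inserts at most three such bundles, keeping the family disjoint. It is \emph{improving} if it increases $|\mathcal Q|$, or if it preserves $|\mathcal Q|$ and increases the number of mixed pairs. Perform improving exchanges until none is left.

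\begin{lemma}\label{lem:local}
At the end of Stage 4, $|\mathcal Q|\ge\sum_Px_P\,c(P)$.
\end{lemma}

We prove this by having the members of $\mathcal Q$ pay for the credits. For the rest of this subsection, we consider only live sets $P$, and only surviving medium and large items. An item is \emph{covered} if it lies in a member of $\mathcal Q$, and \emph{free} otherwise. Let $F(P)$ be the set of free items of $P$. It contains no bundle, so it is empty, one medium item, two medium items, or one large item.

A \emph{witness} for a covered item $u$ is a set $W$ of free items such that $W\cup\{u\}$ is a minimal bundle. A witness for a large item is thus a single item. A witness for a medium item is one large item or two medium items. As no exchange is improving, two facts hold.
\begin{enumerate}
\item[(W1)] Witnesses for two different items of the same member of $\mathcal Q$ intersect. Otherwise that member could be replaced by two bundles.
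\item[(W2)] No item of a triple has a large witness, and no item of a large pair has a medium witness. Otherwise that member could be replaced by a mixed pair.
\end{enumerate}

Give each covered item $u$ a \emph{base rate} $\beta(u)$.
\begin{itemize}
\item A large item has base rate $1/3$ if it lies in a large pair whose other item has a witness. Otherwise its base rate is $1/2$.
\item A medium item has base rate $1/3$ if it lies in a mixed pair whose large item has no medium witness. Otherwise its base rate is $1/4$.
\end{itemize}
A covered item $u$ pays its base rate to each live set $P$ that contains it, with two exceptions.
\begin{enumerate}
\item[(R1)] If $F(P)$ is one large item, then $u$ pays $2/3$ when $P$ has type $(2,0)$, and $1/2$ otherwise.
\item[(R2)] If $F(P)$ is two medium items, then $u$ pays $3/4$ when it is large, and $3/8$ when it is medium.
\end{enumerate}
Neither exception lowers a payment, and they apply only to items that have a witness. For $B\in\mathcal Q$, let $g(B,P)$ be the total paid to $P$ by the items of $B$, capped at $1$. The next two lemmas together imply Lemma~\ref{lem:local}.

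\begin{lemma}\label{lem:receive}
Every live set $P$ satisfies $\sum_{B\in\mathcal Q}g(B,P)\ge c(P)$.
\end{lemma}
\begin{proof}
Since $c(P)\le1$, we may ignore the caps. Let $P$ have type $(\ell,k)$.

Suppose $F(P)$ is one large item. Type $(1,1)$ receives $1/2$, and type $(2,0)$ receives $2/3$. Every other live type has at least two covered items and receives at least $1$.

Suppose $F(P)$ is two medium items. Then $P$ receives $\frac34\ell+\frac38(k-2)$. This equals the credit in types $(0,3)$, $(0,4)$ and $(1,2)$, and exceeds $1$ in the other possible types.

Suppose $F(P)$ is one medium item. This item is a witness for each large item of $P$. By (W2), those items are not in large pairs, so they have base rate $1/2$. Thus $P$ receives at least $\frac12\ell+\frac14(k-1)$. This is $1/2$ in types $(0,3)$ and $(1,1)$, is $3/4$ in types $(0,4)$ and $(1,2)$, and is at least $1$ otherwise.

Finally, suppose $F(P)$ is empty. Then $P$ receives at least $\frac13\ell+\frac14k$, which is at least the credit in every live type except $(2,1)$. In that type, let $a$ be a large item of $P^*$ and let $e$ be the medium item. If $\beta(a)=1/2$, then $P$ receives more than $1$. Otherwise $a$ lies in a large pair $\{a,a'\}$, and $a'$ has a witness $\{z\}$. By (W2), $z$ is large.

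If $e$ lay in a triple, then replacing that triple and $\{a,a'\}$ by $\{a,e\}$ and $\{a',z\}$ would be an improving exchange. So $e$ lies in a mixed pair $\{b,e\}$. If $b$ had a medium witness $\{h\}$, then the two pairs could be replaced by $\{b,h\}$, $\{a,e\}$ and $\{a',z\}$. Hence $\beta(e)=1/3$, and $P$ receives at least $1$. \qed
\end{proof}

\begin{lemma}\label{lem:pay}
Every $B\in\mathcal Q$ satisfies $\sum_Px_P\,g(B,P)\le1$.
\end{lemma}
\begin{proof}
Inequality~(\ref{eq:load}) bounds the sum in two ways. First, it is at most the sum, over the items of $B$, of the largest payment that each item makes. Second, call $g(B,P)-\beta(B\cap P)$ the \emph{excess} of $P$, where $\beta$ is extended additively to sets. Then the sum is at most $\beta(B)$ plus the $x$-weighted total excess. In particular, if all sets with positive excess share an item, this total is at most the largest excess.

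\medskip\noindent\emph{Case 1: $B=\{a,b\}$ is a large pair.}
By (W2), rule (R2) never applies. If neither item has a witness, each pays $1/2$. If only $a$ has a witness, then $a$ pays at most $2/3$ and $b$ pays $1/3$; the case of $b$ is symmetric.

If both have witnesses, then by (W1) all of their witnesses equal one singleton $\{z\}$. Now $\beta(B)=2/3$, and every set with positive excess contains $z$. Its excess is $1/3$ in type $(2,0)$, and at most $2\cdot\frac16$ otherwise. The sum is at most $1$.

\medskip\noindent\emph{Case 2: $B=\{a,e\}$ is a mixed pair, and its large item $a$ has no medium witness.}
Here $\beta(a)=1/2$ and $\beta(e)=1/3$. Item $a$ pays at most $2/3$, and item $e$ pays at most $1/2$. If $a$ has no witness, the sum is at most $\frac12+\frac12$. If $e$ has none, it is at most $\frac23+\frac13$.

Otherwise, by (W1), all witnesses for both items equal $\{z\}$ for one large item $z$. Every set with positive excess contains $z$. Item $a$ pays above its base rate only to sets of type $(2,0)$, which do not contain $e$. So each excess is at most $1/6$, and the sum is at most $\frac56+\frac16$.

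\medskip\noindent\emph{Case 3: $B=\{a,e\}$ is a mixed pair, and its large item $a$ has a medium witness $\{h\}$.}
Here $\beta(a)=1/2$ and $\beta(e)=1/4$. If $e$ has no witness, the sum is at most $\frac34+\frac14$.

Otherwise, by (W1), every witness for $e$ is a pair of medium items containing $h$. Fix one, say $\{h,h'\}$. Again by (W1), every witness for $a$ is $\{h\}$ or $\{h'\}$. Thus (R1) never applies, and every set to which (R2) applies contains $h$. The excess of such a set is $1/4$ if it meets $B$ only in $a$, and $1/8$ if it meets $B$ only in $e$. If it contains both, the cap makes its excess $1/4$. The sum is at most $\frac34+\frac14$.

\medskip\noindent\emph{Case 4: $B$ is a triple.}
Here $\beta(B)=3/4$, and by (W2) rule (R1) never applies. Let $\mathcal N$ be the family of live sets that meet $B$ and have two free medium items. Only these sets have positive excess, and the excess of $P\in\mathcal N$ is $\frac18\min\{2,|P\cap B|\}$. It therefore suffices to prove that
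\begin{equation}\label{eq:triple}
\sum_{P\in\mathcal N}x_P\min\{2,|P\cap B|\}\ \le\ 2.
\end{equation}
If some item of $B$ lies in no set of $\mathcal N$, apply~(\ref{eq:load}) to the other two items. So assume that each item of $B$ lies in such a set, and hence has a witness.

Suppose that some $P_0\in\mathcal N$ contains two items $u_1,u_2$ of $B=\{u_1,u_2,u_3\}$. For each $h\in F(P_0)$, the set $\{u_1,u_2,h\}$ is a minimal bundle. Every witness for $u_3$ must contain $h$, since otherwise $B$ could be replaced by two bundles. So $F(P_0)$ is the unique witness for $u_3$. The same argument applies to every set of $\mathcal N$ that contains $u_1$ and $u_2$.

It follows that $F(P)=F(P_0)$ whenever $P\in\mathcal N$ contains $u_3$ or contains both $u_1$ and $u_2$. Any other $P\in\mathcal N$ meets $B$ in one item, and meets $F(P_0)$ by (W1). Therefore $\min\{2,|P\cap B|\}\le|P\cap F(P_0)|$ for all $P\in\mathcal N$. Applying~(\ref{eq:load}) to the two items of $F(P_0)$ gives~(\ref{eq:triple}).

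It remains to treat the case in which each $P\in\mathcal N$ meets $B$ in exactly one item. Form a multigraph with the edges $F(P)$ for $P\in\mathcal N$, and colour each edge by the item of $P\cap B$. All three colours occur, and by (W1) edges of different colours intersect. We claim that the edges span at most four vertices, or that some two vertices meet all the edges. In either case~(\ref{eq:load}) gives $\sum_{P\in\mathcal N}x_P\le2$, which is~(\ref{eq:triple}).

If no two edges are disjoint, the ends of any edge meet all the edges. Otherwise, take two disjoint edges and let $V$ be their four ends. They have the same colour, say the first. Every edge of the other colours meets both of them, and so lies inside $V$. If all edges lie inside $V$, the claim holds. If not, some edge $\{h,h'\}$ of the first colour has $h'\notin V$. Every edge of the other colours then contains $h$. Take an edge $\{h,h''\}$ of the second colour. It meets every edge of the first colour, so $h$ and $h''$ together meet all the edges. \qed
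\end{proof}

\subsection{Proof of the Improved Bound.}
By Lemmas~\ref{lem:cover} and~\ref{lem:local}, the four stages produce at least
\[
\sum_Px_P\,p(P)+\sum_Px_P\,c(P)\ \ge\ \sum_Px_P\,\psi(v(P))
\]
disjoint bundles. This proves Lemma~\ref{lem:packing}. We now apply it to the divider.

\begin{lemma}\label{lem:divider}
Let $0<t<\frac{3n}{7n-3}\APS(i)$. Suppose that $s<n$ independent sets, each worth less than $t$ to agent $i$, have been deleted. Then the four stages, run on the other items with the values $v_{i,j}/t$, produce at least $n-s$ bundles.
\end{lemma}
\begin{proof}
After scaling, there is a fractional packing of size $n$ in which every set is worth more than $\frac73-\frac1n$. Each of these sets has $\psi(v(P))>1-\frac1n$. Let $Z$ be the set of deleted items. By~(\ref{eq:loss}),
\[
\sum_Px_P\,\psi(v(P\setminus Z))>n-1-s.
\]
The number of bundles produced is an integer at least as large as the left side. \qed
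\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Let $t=\frac{3n}{7n-3}\APS(i)$, and assume $t>0$. There are finitely many independent sets, so we may choose $t'\in(0,t)$ such that none has value in $[t',t)$ to agent $i$. The targets $t'$ and $t$ accept the same independent sets. Lemma~\ref{lem:divider} shows that $t'$ is safe, and hence so is $t$. The other term in the definition of $t_i$ is safe by Lemma~\ref{lem:mms}. Since $t_i$ equals one of the two terms, it is safe, and Lemma~\ref{lem:lone} completes the proof. \qed

\section{An Upper Bound}\label{sec:upper}
The constant $3/7$ cannot be raised by a better analysis of Procedure~\ref{alg:lone}, as long as its choices are left arbitrary.

\begin{theorem}\label{thm:tight}
For every $\alpha\in(\frac37,1]$, there is an instance on which some execution of Procedure~\ref{alg:lone} with the targets $\alpha\cdot\APS(i)$ fails.
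\end{theorem}
\begin{proof}
Choose an integer $q\ge1$ with $\frac{3q+1}{7q+2}<\alpha$, and let $n=9q+3$. There are $6q+3$ agents of Type I and $3q$ agents of Type II. The items fall into three classes.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c||c|c|c|}\hline
\text{Class}&A&B&C\\\hline
\text{Quantity}&2n&qn&n\\\hline
\text{Value to Type I}&3q+1&1&0\\\hline
\text{Value to Type II}&0&1&(3q+1)/\alpha\\\hline
\end{array}
\]
Arrange class $A$ into $6q+2$ disjoint triangles, which have $2n$ edges in total. Split class $B$ into $n$ \emph{blocks} of $q$ items. Assign a block to each edge, using each block twice. Also split class $B$ into $3q$ \emph{groups} of $3q+1$ items. A set is independent if it is contained in the union of an edge and its block, is contained in a group, or is a single item of class $C$.

Put weight $1/2$ on the union of each edge and its block. This is a fractional packing of size $n$ whose sets are worth $7q+2$ to Type I. So the Type I target exceeds $3q+1$. For Type II, no independent set is worth more than an item of class $C$, and there are $n$ such items. So the Type II target is exactly $3q+1$.

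Let a Type II agent divide first, offering the $3q$ groups and $6q+3$ items of class $C$. No Type I agent accepts any of these sets. The procedure may therefore give the groups to the Type II agents, which uses up class $B$. Each of the $6q+3$ remaining agents now needs an edge of a triangle. At most $6q+2$ edges are pairwise disjoint, so the next divider fails. \qed
\end{proof}

For arbitrary allocations, the limit is at most $1/2$. For three agents this bound is due to Kulkarni, Kulkarni and Mehta~\cite{KKM24}. We include an instance for completeness.

\begin{proposition}\label{prop:half}
For each $n\ge3$, there is an instance in which every allocation gives some agent at most half of its anyprice share.
\end{proposition}
\begin{proof}
The agents are identical. The maximal independent sets are two disjoint triples of items of value $1$, and $n-3$ single items of value $2$. Put weight $1/2$ on each pair inside a triple, and weight $1$ on each item of value $2$. This shows that the anyprice share is at least $2$. However, at most $n-1$ disjoint sets are worth more than $1$. \qed
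\end{proof}

The maximin share in this instance is $1$, so the two shares can differ by a factor of two. For $n=3$ we have $\frac{3n}{7n-3}=\frac12$, so the anyprice guarantee of Theorem~\ref{thm:main} is optimal for three agents.

\section{A Polynomial Time Implementation}\label{sec:fast}
Assume now that the values are rational and that an oracle returns $v_i(S)$ for any agent $i$ and set $S$. Polynomial time means polynomial in $n$, $m$ and the encoding length of the item values.

\begin{theorem}\label{thm:fast}
For equally entitled agents with a common hereditary set system and valuation oracles, an allocation giving every agent $i$ at least $\frac37\APS(i)$ can be found in polynomial time.
\end{theorem}

Two things are needed. The divider must carry out the four stages using only its oracle, and the targets must be chosen without computing the shares.

\subsection{Implementing the Divider.}
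The divider queries every singleton, ignores those of value zero, and scales by its target. A set of the other items is independent exactly when its oracle value equals the sum of its item values. So all minimal bundles with at most three items can be listed in polynomial time.

Stage 1 is then immediate, and Stage 2 is a maximum weight bipartite matching problem. In Stage 4 there are polynomially many exchanges to examine. Also, at most $(m+1)^2$ improving exchanges occur, since each lexicographically increases a pair of integers between $0$ and $m$.

In Stage 3, first look for a listed bundle of remaining items with value at most $4/3$. If there is none, consider each set $C$ of at most two remaining non-small items whose values sum to less than $1$, including $C=\emptyset$. Query the union of $C$ with all remaining small items. If its value is at least $1$, delete items one at a time for as long as the oracle value can be kept at least $1$. The result is independent, since it equals its best independent subset, and so it is a minimal bundle. It contains a small item, so by~(\ref{eq:minimal}) it is worth less than $4/3$.

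This search succeeds whenever Stage 3 can continue. Indeed, a minimal bundle with at least four items has at most two non-small items, and their values sum to less than $1$. It is therefore contained in one of the queried sets. Stage 3 removes at most $m$ bundles, so all four stages run in polynomial time.

\subsection{Finding the Targets.}
Following Li and Vetta~\cite{LV}, we start from overestimates and lower a target only after a failure. Let $r_i$ be the $n$th largest singleton value of agent $i$, with $r_i=0$ if $m<n$. Then
\begin{equation}\label{eq:range}
r_i\ \le\ \APS(i)\ \le\ m\,r_i.
\end{equation}
The lower bound comes from the $n$ best singletons. For the upper bound, take a fractional packing of size $n$. The sets that meet the $n-1$ best items have total weight at most $n-1$, so some set avoids all of these items.

\begin{algorithm}[h]
\caption{Lone Divider with Estimated Targets}\label{alg:fast}
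\begin{algorithmic}
\STATE Set $t_i\leftarrow m\,r_i$ for every agent $i$.
\LOOP
\STATE Run Procedure~\ref{alg:lone} from the start. Each divider uses the four stages, and fails if they produce too few bundles.
\IF{no divider fails}
\RETURN the allocation
\ENDIF
\STATE Set $t_i\leftarrow\frac{7n-3}{7n}\,t_i$ for the divider $i$ that failed.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\noindent\emph{Proof of Theorem~\ref{thm:fast}.}
Consider Procedure~\ref{alg:fast}. By~(\ref{eq:range}), initially $t_i\ge\APS(i)$. By Lemma~\ref{lem:divider}, agent $i$ can fail only if $t_i\ge\frac{3n}{7n-3}\APS(i)$, whatever the other targets are. Its new target is then at least $\frac37\APS(i)$. So $t_i\ge\frac37\APS(i)$ throughout, and any returned allocation has the stated guarantee.

An agent with $r_i=0$ has target zero and never divides. For any other agent, the target starts at $m\,r_i$ and stays at least $\frac37r_i$. Each failure multiplies it by $1-\frac{3}{7n}$, so that agent fails at most $\frac{7n}{3}\ln\frac{7m}{3}$ times. Hence there are $O(n^2\log(m+1))$ runs, and the targets have polynomial encoding length. Each run has at most $n$ rounds, and each round takes polynomial time. \qed

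\section{Conclusion}
For equally entitled agents with a common hereditary set system, $3/7$ of the anyprice share can be guaranteed and computed with valuation oracles. The existence result also retains Hummel's maximin guarantee.

Three questions remain open. The first is where the optimal anyprice constant lies between $3/7$ and $1/2$. By Theorem~\ref{thm:tight}, a lone divider proof of a better constant would have to control which rejected sets are allocated. The second is whether a comparable guarantee holds for unequal entitlements. The third is whether some constant fraction above $1/2$ of the maximin share can be guaranteed for every $n$.

\end{document}
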